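# Exact conditions for rank consistency of trace norm minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares regression penalized by the trace norm is known to recover a low rank matrix and its rank when a certain matrix $\Lambda$ has spectral norm less than one, and to fail when this norm exceeds one. We give a single necessary and sufficient condition, which settles the remaining case and determines all admissible regularization sequences. These must decay more slowly than $n^{-1/(2k+2)}$, for an integer $k$ attached to the problem. We show that every $k$ occurs, and that for square matrices of fixed rank at least two, its largest finite value is exponential in the dimension. We also compute the limiting probability of correct rank selection at every rate of decay.

## 1. Introduction

Non smooth norms are used as regularizers because their minimizers have structure, and one would like to know when that structure is the true one. For the Lasso in fixed dimension, the answer is a condition on the covariance of the inputs (Zhao and Yu, 2006; Yuan and Lin, 2007). A precise theory now exists for general polyhedral penalties (Graczyk et al., 2023; Hejný et al., 2024).

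For the trace norm, Bach (2008a) introduced a matrix $\Lambda$ and proved that $\|\Lambda\|_2<1$ is sufficient, and $\|\Lambda\|_2\le1$ necessary, for consistent estimation of a matrix together with its rank. He left the case $\|\Lambda\|_2=1$ open. Vaiter et al. (2018) extended both statements to partly smooth penalties and singular covariances, with the same case excluded (their Remark 4). Fadili et al. (2019) allow this case, and confine the estimated rank to an interval without deciding whether it is correct. The closest result on the boundary concerns the group Lasso. Bach (2008b, Section 2.4) gives a first order sufficient condition, valid when $n^{1/4}\lambda_n\to\infty$, and remarks that higher order expansions could refine it.

In this paper, we close the gap. In Section 3, we attach to the problem an integer $k$ and a real number $c$, the earlier theorems being the case $k=0$. In Section 4.1, we show that $(k,c)$ determines exactly which regularization sequences succeed. We then obtain the limiting probability of success (Section 4.2) and the exact set of ranks that are selected (Section 4.3). Finally, we find how large $k$ can be (Section 4.4) and work out special cases.

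## 2. Notations

We equip $\mathbb R^{p\times q}$ with $\langle A,B\rangle=\operatorname{tr}A^\top B$. The spectral, trace and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$, and $s_j(X)$ is the $j$-th largest singular value of $X$. The extreme eigenvalues of a symmetric matrix are $\mu_{\min}$ and $\mu_{\max}$. We write $\bar X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, so that $\mu_{\max}(\bar X)=\|X\|_2$.

If $W=U\operatorname{Diag}(s)V^\top$ is a singular value decomposition with $s>0$, we set
$$\operatorname{sgn}W=UV^\top,\qquad T_W=\{X:(I-UU^\top)X(I-VV^\top)=0\}.$$
The orthogonal projection onto a subspace $T$ is $\Pi_T$. The generating matrix is $\mathbf W=\mathbf U\operatorname{Diag}(\mathbf s)\mathbf V^\top$. It has rank $r$, with $0<r<\min\{p,q\}$, and we write $T=T_{\mathbf W}$.

## 3. Trace norm minimization

We observe $M_i\in\mathbb R^{p\times q}$ and $z_i=\langle\mathbf W,M_i\rangle+\varepsilon_i$ for $i=1,\dots,n$, with $p,q$ fixed. For $\lambda_n>0$, let $\hat W$ be any measurable minimizer of
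$$\frac1{2n}\sum_{i=1}^n(z_i-\langle W,M_i\rangle)^2+\lambda_n\|W\|_*.$$
It is *consistent* if $\hat W\to\mathbf W$ in probability, and *rank consistent* if $\mathbb P(\operatorname{rank}\hat W=r)\to1$. The sequence $\lambda_n$ is deterministic unless stated otherwise.

Let $\hat\Sigma=\frac1n\sum_i\langle M_i,\cdot\rangle M_i$ and $\hat\xi=\frac1n\sum_i\varepsilon_iM_i$. Then $\hat W$ solves
$$\min_W\ \tfrac12\langle W-\mathbf W,\Gamma(W-\mathbf W)\rangle-\langle\xi,W\rangle+\lambda\|W\|_*\tag{1}$$
with $(\lambda,\xi,\Gamma)=(\lambda_n,\hat\xi,\hat\Sigma)$.

### 3.1 Assumptions

**(A1)** $\hat\Sigma$ converges in probability to a deterministic $\Sigma$, and $n^{1/2}\hat\xi$ converges in distribution to a centered Gaussian matrix $\Xi$ whose covariance has the same range as $\Sigma$.

**(A2)** $\Sigma$ is positive definite on $T$, and $\operatorname{rank}\Sigma>\dim T$. Its range contains $\mathbf U\mathbf V^\top-\Lambda_*$ for some $\Lambda_*\in T^\perp$ with $\|\Lambda_*\|_2<1$.

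Both follow from the assumptions of Bach (2008a). In particular, **(A2)** holds with $\Lambda_*=0$ whenever $\Sigma$ is invertible. We also use one of the following two assumptions.

**(A3)** $\hat\Sigma-\Sigma=O_p(n^{-1/2})$.

**(A3′)** For every bounded continuous $f$, $\mathbb E[f(n^{1/2}\hat\xi)\mid M_1,\dots,M_n]\to\mathbb Ef(\Xi)$ in probability.

Assumption **(A3)** holds for i.i.d. inputs with finite fourth moments. Assumption **(A3′)** puts no rate on $\hat\Sigma$. By Lindeberg's theorem, it holds under **(A1)** if $\mathbb E\|M_i\|_F^4$ is bounded and the noise is i.i.d., centered, square integrable and independent of the inputs. It thus covers the collaborative filtering scheme of Bach (2008a) with such noise.

Let $\Sigma_T^{-1}$ be the pseudo-inverse of $\Pi_T\Sigma\Pi_T$. Then $L=\mathrm{Id}-\Sigma\Sigma_T^{-1}$ is the projection onto $T^\perp$ along $\Sigma T$. We set
$$\Lambda=L(\mathbf U\mathbf V^\top),\qquad\Theta=L\Xi,\qquad H=\Lambda-\Lambda_*.$$
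For invertible $\Sigma$, block inversion shows that $\Lambda$ is the matrix of Bach (2008a), viewed as an element of $T^\perp$.

The operator $L$ maps the range of $\Sigma$ onto $F=T^\perp\cap\operatorname{range}\Sigma$, which has dimension $\operatorname{rank}\Sigma-\dim T$. Since $H=L(\mathbf U\mathbf V^\top-\Lambda_*)$, we obtain:
$$F\ne\{0\},\qquad H\in F,\qquad\Theta\text{ has a positive density on }F.\tag{2}$$

### 3.2 Optimality conditions

We first solve the optimality equations among matrices of rank $r$, and then test the remaining inequality. This device is standard (Lewis, 2002; Wainwright, 2009; Vaiter et al., 2018). The next lemma, proved in Appendix B.1, gives an analytic version that holds for every ratio between $\lambda$ and $\xi$.

**Lemma 1.** *Assume that $\Sigma$ is positive definite on $T$. There is $\rho>0$ such that, for all $(\lambda,\xi,\Gamma)$ near $(0,0,\Sigma)$, exactly one matrix $W=W(\lambda,\xi,\Gamma)$ of rank $r$ satisfies $\|W-\mathbf W\|_F<\rho$ and*
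$$R:=\Gamma(W-\mathbf W)-\xi+\lambda\operatorname{sgn}W\in T_W^\perp.\tag{3}$$
*Both $W$ and $R$ are analytic in $(\lambda,\xi,\Gamma)$. The function $\Lambda(\lambda,\Gamma)=R(\lambda,0,\Gamma)/\lambda$ extends analytically to $\lambda=0$, with $\Lambda(0,\Sigma)=\Lambda$, and*
$$R=\lambda\Lambda(\lambda,\Gamma)-L\xi+O\big(\|\xi\|_F(|\lambda|+\|\xi\|_F+\|\Gamma-\Sigma\|_F)\big).\tag{4}$$
*Moreover, for $\lambda>0$ and $\Gamma\succeq0$:*

*(a) if Eq. (1) has a minimizer of rank $r$ at distance less than $\rho$ from $\mathbf W$, then $\|R\|_2\le\lambda$;*

*(b) if $\|R\|_2<\lambda$, then $W$ is the unique minimizer of Eq. (1).*

### 3.3 Margin and order

For small $\lambda\ge0$, we define the population and empirical *margins*
$$g(\lambda)=1-\|\Lambda(\lambda,\Sigma)\|_2,\qquad\hat g(\lambda)=1-\|\Lambda(\lambda,\hat\Sigma)\|_2.$$
The second is defined with probability tending to one. By Rellich's theorem (Appendix A),
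$$I-\bar\Lambda(\lambda,\Sigma)=\sum_{i=1}^{p+q}g_i(\lambda)\,e_i(\lambda)e_i(\lambda)^\top,\tag{5}$$
with analytic eigenvalues $g_i$ and analytic orthonormal eigenvectors $e_i$. Each difference $g_i-g_j$ has constant sign on some interval $(0,\delta)$, so we may assume that $g=g_1$ on $[0,\delta)$.

If $g$ vanishes on this interval, we set $(k,c)=(\infty,0)$. Otherwise there are an integer $k\ge0$ and a number $c\ne0$ such that
$$g(\lambda)=c\lambda^k+O(\lambda^{k+1}).$$
We call $k$ the *order* of $(\mathbf W,\Sigma)$. If $\|\Lambda\|_2\ne1$, then $k=0$ and $c=1-\|\Lambda\|_2$. The open case $\|\Lambda\|_2=1$ is exactly the case $k\ge1$.

## 4. Consistency results

Under **(A1)**–**(A3)**, the results can be summarized as follows:

a) if $c>0$, both consistencies hold exactly when $n^{-1/(2k+2)}\ll\lambda_n\ll1$;

b) if $c\le0$, no consistent tuning rule finds the rank with limiting probability above $1/2$;

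c) every order occurs with both signs of $c$, and finite orders are bounded in terms of $p,q,r$.

### 4.1 Necessary and sufficient condition

Our main theorem is proved in Appendix B.2.

**Theorem 2.** *Assume **(A1)** and **(A2)**.*

*(i) Under **(A3)**, $\hat W$ is consistent and rank consistent if and only if*
$$c>0,\qquad\lambda_n\to0,\qquad n^{1/2}\lambda_n^{k+1}\to\infty.$$

*(ii) Under **(A3′)**, $\hat W$ is consistent and rank consistent if and only if $\lambda_n\to0$ and $n^{1/2}\lambda_n\hat g(\lambda_n)\to+\infty$ in probability.*

The proof of sufficiency uses only the first condition in **(A2)**, and does not use **(A3′)**.

When the conditions hold, $\hat W=\mathbf W+\lambda_n\Delta+o_p(\lambda_n)$ with $\Delta=-\Sigma_T^{-1}(\mathbf U\mathbf V^\top)\ne0$, by Eq. (6) below. In case (i), the error of a consistent and rank consistent estimate is therefore always of larger order than $n^{-1/(2k+2)}$, and every slower rate is attained.

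### 4.2 Probability of correct rank selection

Let $\mathcal A_n=\{\operatorname{rank}\hat W=r,\ \|\hat W-\mathbf W\|_F<\rho\}$. If $\Sigma$ is invertible and $\lambda_n\to0$, the second requirement holds with probability tending to one. The next two results are proved in Appendix B.3.

**Theorem 3.** *Assume **(A1)**–**(A3)** and $\lambda_n\to0$. Suppose that $n^{1/2}\lambda_ng_i(\lambda_n)\to d_i\in[-\infty,+\infty]$ for each $i$. If some $d_i=-\infty$, then $\mathbb P(\mathcal A_n)\to0$. Otherwise, let $J=\{i:d_i<\infty\}$ and let $O_J$ have columns $e_i(0)$, $i\in J$. Then*
$$\mathbb P(\mathcal A_n)\to\mathbb P\big(\operatorname{Diag}(d_i)_{i\in J}+O_J^\top\bar\Theta\,O_J\succ0\big),$$
*where the right side is one if $J$ is empty.*

The limits $d_i$ always exist along subsequences, so every rate of decay is covered. The rate $\lambda_n\sim\lambda_0n^{-1/2}$ was treated by Bach (2008a).

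Suppose for instance that $\|\Lambda\|_2=1$ is a simple singular value, with singular vectors $u,v$, and that $n^{1/2}\lambda_n\to\infty$. The limit is then $\mathbb P(u^\top\Theta v<d_1)$. For finite $k$ and $\lambda_n\sim\lambda_0n^{-1/(2k+2)}$, we have $d_1=c\lambda_0^{k+1}$. For $\lambda_n=n^{-1/3}$ the limit is $1/2$, so the following bound is attained.

**Proposition 4.** *Assume **(A1)**–**(A3)** and $c\le0$. Let $\lambda_n>0$ be random, depending arbitrarily on the data and on $\mathbf W$. If $\hat W$ is consistent, then $\limsup_n\mathbb P(\operatorname{rank}\hat W=r)\le1/2$.*

The value $1/2$ comes from the symmetry of the limiting noise, as in Wainwright (2009) for the Lasso and Graczyk et al. (2023) for polyhedral penalties.

### 4.3 Set of selected ranks

For invertible $\Sigma$, the interval of Fadili et al. (2019) can be replaced by an exact one, whatever the value of $\|\Lambda\|_2$. Let $\tilde W_\lambda$ be the minimizer of Eq. (1) with $(\xi,\Gamma)=(0,\Sigma)$, and let $Y_\lambda=\tilde W_\lambda+\Sigma(\mathbf W-\tilde W_\lambda)$. The following result is proved in Appendix B.4.

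**Proposition 5.** *Assume **(A1)** and **(A3)** with $\Sigma$ invertible, $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$. Suppose that $n^{1/2}(s_j(Y_{\lambda_n})-\lambda_n)\to b_j\in[-\infty,+\infty]$ for each $j\le\min\{p,q\}$. Let*
$$r_-=\#\{j:b_j=+\infty\},\qquad r_+=\#\{j:b_j>-\infty\}.$$
*Then $\mathbb P(r_-\le\operatorname{rank}\hat W\le r_+)\to1$, and $\liminf_n\mathbb P(\operatorname{rank}\hat W=j)>0$ for every integer $j\in[r_-,r_+]$.*

### 4.4 Possible values of the order

The first coefficient of the margin has a closed form (proof in Appendix B.5). Complete $\mathbf U$ and $\mathbf V$ into orthonormal bases, and write matrices in the corresponding $2\times2$ blocks. With $\Delta$ as above and $S=\operatorname{Diag}(\mathbf s)$, let $A=\Delta_{21}S^{-1}$ and $B=S^{-1}\Delta_{12}$, and let $\Omega$ solve $S\Omega+\Omega S=\Delta_{11}-\Delta_{11}^\top$.

**Proposition 6.** *Assume **(A2)** and $\|\Lambda\|_2=1$. Let the columns of $Q$ be an orthonormal basis of $\ker(I-\Lambda^\top\Lambda)$, let $P=\Lambda Q$, and let*
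$$\Lambda^{(1)}=L\left[\begin{pmatrix}\Omega&B+A^\top\Lambda_{22}\\A+\Lambda_{22}B^\top&0\end{pmatrix}+\Sigma\begin{pmatrix}0&0\\0&ASB\end{pmatrix}\right].$$
*Then, with $K=P^\top\Lambda^{(1)}Q$, we have $g(\lambda)=-\frac\lambda2\mu_{\max}(K+K^\top)+O(\lambda^2)$.*

The next theorem, proved in Appendix B.6, shows that a bounded number of coefficients decides consistency in each dimension, and that exponentially many may be needed.

**Theorem 7.** *(i) There is an absolute constant $C_0$ such that, under **(A2)**, either $k=\infty$ or $k\le2^{C_0r(p+q)}$.*

*(ii) Let $k\ge1$, $r\ge2$ and $\min\{p,q\}\ge r+2+2\log_2(k+1)$. There are a matrix $\mathbf W$ of rank $r$ and positive definite operators $\Sigma_\eta$, depending polynomially on $\eta\in\mathbb R$, which all have the same $\Lambda$ and satisfy*
$$g(\lambda)=\frac{\eta}{1+\eta^2}\,\lambda^k\,(1+O(\lambda)),$$
*locally uniformly in $\eta$. In particular, both signs of $c$ occur with order $k$, and $\eta=0$ gives infinite order.*

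Each $\Sigma_\eta$ is realized by i.i.d. Gaussian inputs. The construction uses repeated multiplication, in the spirit of Khachiyan's example in semidefinite programming (see Pataki and Touzov, 2024).

Call $a>0$ *universal* for $(p,q,r)$ if, under **(A1)**–**(A3)**, the choice $\lambda_n=n^{-a}$ gives both consistencies whenever some choice does. By Theorem 2 and Proposition 4, this means $a<1/(2k+2)$ for all orders $k$ that occur with $c>0$. Theorem 7 then gives the following.

**Corollary 8.** *Universal exponents exist for all $(p,q,r)$. For fixed $r\ge2$ and $p=q\to\infty$, their supremum is $2^{-\Theta(p)}$.*

By contrast, every $a\in(0,1/2)$ works when $\|\Lambda\|_2<1$.

Theorem 7 also explains why Theorem 2(ii) involves $\hat g$. Take Gaussian noise and deterministic designs with $\hat\Sigma=\Sigma_{\eta_n}$. If $\eta_n=1/\log n$, then $\lambda_n=1/\log n$ gives both consistencies. If $\eta_n=-1/\log n$, no sequence does. The two designs have the same limit, so without a rate for $\hat\Sigma$, no exact criterion can depend on $(\mathbf W,\Sigma)$ alone.

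### 4.5 Factored second order moment

Several regimes already appear for $2\times2$ matrices. Let $\mathbf W=\operatorname{Diag}(1,0)$ and $M_i=x_iy_i^\top$, where the $x_i,y_i$ are independent centered Gaussian vectors with covariance
$$C=\begin{pmatrix}1&1\\1&1+\tau\end{pmatrix},\qquad\tau>0.$$
Take independent standard Gaussian noise. Then $\|\Lambda\|_2=1$ for every $\tau$, and the computation in Appendix B.7 gives:

| | $k$ | $c$ | Both consistencies hold |
|---|---|---|---|
| $\tau<4$ | 1 | $4/\tau-1$ | iff $n^{-1/4}\ll\lambda_n\ll1$ |
| $\tau=4$ | 2 | $3/4$ | iff $n^{-1/6}\ll\lambda_n\ll1$ |
| $\tau>4$ | 1 | $4/\tau-1$ | never |

Thus $\|\Lambda\|_2<1$ is not necessary, and $\|\Lambda\|_2\le1$ is not sufficient.

### 4.6 Corollaries for the Lasso and group Lasso

Lemma 1, Theorems 2 and 3, and Proposition 4 hold, with the same proofs, when $\mathbb R^{p\times q}$ is replaced by a space of block-diagonal matrices. Indeed, the matrices of rank $r$ near $\mathbf W$ then form a product of fixed rank manifolds, and both $\operatorname{sgn}$ and $\Pi_{T_W}$ preserve the blocks.

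Blocks with one column give the group Lasso. Theorem 2 thus completes the first order sufficient condition of Bach (2008b) into a necessary and sufficient one. Scalar blocks give the Lasso. There Eq. (3) is linear and $g$ is constant, and we recover the necessity of the strict condition (Yuan and Lin, 2007).

## 5. Conclusion

For an invertible covariance estimated at rate $n^{-1/2}$, rank consistency is decided by the leading term $c\lambda^k$ of the margin. Its sign says whether recovery is possible, and its degree gives the admissible rates. The same holds for the singular covariances allowed by **(A2)**. We have not treated other singular covariances or growing dimensions. Our two bounds on $\log k$ also do not match when the rank grows with the dimension.

## Appendix A. Tools

**Trace norm.** The subdifferential of $\|\cdot\|_*$ at $W$ is $\{\operatorname{sgn}W+N:N\in T_W^\perp,\ \|N\|_2\le1\}$ (Watson, 1992). The proximal map $\mathcal S_\lambda$ of $\lambda\|\cdot\|_*$ replaces each singular value $s$ by $(s-\lambda)_+$ (Cai et al., 2010).

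**Fixed rank matrices.** The matrices of rank $r$ form an analytic manifold, with tangent space $T_W$ at $W$. On this manifold, $\operatorname{sgn}W$ and $\Pi_{T_W}$ are analytic. Indeed, $UU^\top$, $VV^\top$ and $UV^\top$ are blocks of twice the spectral projection of $\bar W$ on its positive eigenvalues, which is a Cauchy integral of the resolvent.

**Rellich's theorem** (Kato, 1976, Chapter II, Sections 5 and 6). A real symmetric matrix depending analytically on one real parameter has, locally, analytic eigenvalues and an analytic orthonormal basis of eigenvectors. The derivatives of the branches through an eigenvalue are the eigenvalues of the derivative of the matrix, compressed to that eigenspace.

**Quantifier elimination** (Basu et al., 2006, Theorem 14.16). Let a subset of $\mathbb R^2$ be defined with $N$ existentially quantified real variables, by sign conditions on real polynomials of degree at most $d\ge2$. Then it is also defined without quantifiers, by sign conditions on finitely many polynomials of degree $d^{O(N)}$. The implied constant is absolute.

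## Appendix B. Proofs

### B.1 Proof of Lemma 1

For $W$ of rank $r$ near $\mathbf W$, the projection $\Pi_T$ is injective on $T_W$. Eq. (3) is then equivalent to $\Pi_T\Pi_{T_W}R=0$, an analytic equation with values in $T$. At $W=\mathbf W$ and $(\lambda,\xi,\Gamma)=(0,0,\Sigma)$ we have $R=0$. The derivative of the equation in $W$ at this point is therefore the restriction of $\Pi_T\Sigma$ to $T$, which is invertible.

The analytic implicit function theorem gives existence, uniqueness and analyticity. It also gives the differentials at $(0,0,\Sigma)$:
$$dW=\Sigma_T^{-1}(d\xi-\mathbf U\mathbf V^\top d\lambda),\qquad dR=L(\mathbf U\mathbf V^\top d\lambda-d\xi).\tag{6}$$
By uniqueness, $W(0,0,\Gamma)=\mathbf W$ and $R(0,0,\Gamma)=0$. Hence $R(\lambda,0,\Gamma)$ is divisible by $\lambda$, and $\Lambda(0,\Sigma)=\Lambda$ by Eq. (6). Integrating $\partial_\xi R=-L+O(|\lambda|+\|\xi\|_F+\|\Gamma-\Sigma\|_F)$ from $0$ to $\xi$ gives Eq. (4).

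A matrix of rank $r$ minimizes Eq. (1) if and only if it satisfies Eq. (3) with $\|R\|_2\le\lambda$. This proves (a), and optimality in (b).

For uniqueness in (b), let $W'$ be another minimizer. The objective is constant on the segment $[W,W']$, so $\Gamma(W'-W)=0$. Hence
$$Z=\lambda^{-1}(\xi-\Gamma(W-\mathbf W))=\operatorname{sgn}W-R/\lambda$$
is also a subgradient of the trace norm at $W'$. The singular vectors of $W'$ with nonzero singular value are then singular vectors of $Z$ with singular value one. Since $\|R/\lambda\|_2<1$, they lie in the column and row spaces of $W$, so $W'-W\in T_W$. After shrinking the neighborhood, $\Gamma$ is positive definite on $T_W$, and $W'=W$. ∎

### B.2 Proof of Theorem 2

In case (i), let $\Gamma_n=\Sigma$ and let $\mathcal F_n$ be the trivial $\sigma$-field. In case (ii), let $\Gamma_n=\hat\Sigma$ and $\mathcal F_n=\sigma(M_1,\dots,M_n)$. When $\lambda_n\to0$, set
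$$\Lambda_n=\Lambda(\lambda_n,\Gamma_n),\quad\Theta_n=n^{1/2}L\hat\xi,\quad\hat R=R(\lambda_n,\hat\xi,\hat\Sigma),\quad a_n=n^{1/2}\lambda_n(1-\|\Lambda_n\|_2).$$
We ignore the events of vanishing probability on which these are undefined. In both cases, the stated condition is equivalent to $\lambda_n\to0$ and $a_n\to+\infty$ in probability.

By Eq. (4),
$$n^{1/2}\hat R=n^{1/2}\lambda_n\Lambda_n-\Theta_n+o_p(1).\tag{7}$$
In case (i), we have used that replacing $\hat\Sigma$ by $\Sigma$ costs $O(n^{1/2}\lambda_n\|\hat\Sigma-\Sigma\|_F)=o_p(1)$. Since Eq. (4) is deterministic, Eq. (7) also holds for random $\lambda_n$ tending to zero in probability.

**Sufficiency.** Eq. (7) gives $n^{1/2}(\lambda_n-\|\hat R\|_2)\ge a_n-O_p(1)$. By Lemma 1(b), $\hat W=W(\lambda_n,\hat\xi,\hat\Sigma)$ with probability tending to one. This matrix has rank $r$ and tends to $\mathbf W$ in probability.

**Necessity.** When $\hat W\ne0$, optimality gives
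$$\lambda_n=\|\hat\xi-\hat\Sigma(\hat W-\mathbf W)\|_2.\tag{8}$$
Consistency therefore forces $\lambda_n\to0$. By Lemma 1(a), $\mathbb P(\|\hat R\|_2\le\lambda_n)\to1$.

Suppose first that $\|\Lambda\|_2<1$. By Eq. (7), $\|\Theta_n\|_2\le2n^{1/2}\lambda_n+1$ with probability tending to one. Since $\Theta$ is unbounded by Eq. (2), $n^{1/2}\lambda_n$ has no bounded subsequence. Hence $a_n\to\infty$ in probability.

Suppose now that $\|\Lambda\|_2\ge1$, and let $\kappa=(1-\|\Lambda_*\|_2)/2$. Let $u_n,v_n$ be leading singular vectors of $\Lambda_n$. With probability tending to one,
$$u_n^\top Hv_n\ge\|\Lambda_n\|_2-\|\Lambda_n-\Lambda\|_2-\|\Lambda_*\|_2\ge\kappa.$$
Fix $a>0$, and let $t=(a+2)/\kappa$ and $\mathcal B_n=\{\|\Theta_n+tH\|_2<1\}$. On $\mathcal B_n\cap\{a_n\le a\}$, Eq. (7) gives
$$n^{1/2}(\|\hat R\|_2-\lambda_n)\ge-a_n-u_n^\top\Theta_nv_n-o_p(1)\ge-a+t\kappa-1-o_p(1)=1-o_p(1).$$
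Thus $\mathbb P(\mathcal B_n\cap\{a_n\le a\})\to0$.

By Eq. (2), $-tH$ belongs to the support of $\Theta$. Apply **(A1)** in case (i), or **(A3′)** in case (ii), to a continuous bump function of $\Theta_n$ centered at this point. This gives $\beta>0$ such that $\mathbb P(\mathcal B_n\mid\mathcal F_n)\ge\beta$ with probability tending to one. Since $a_n$ is $\mathcal F_n$-measurable,
$$\mathbb P(\mathcal B_n\cap\{a_n\le a\})\ge\beta\,\mathbb P(a_n\le a)-o(1).$$
Hence $\mathbb P(a_n\le a)\to0$ for every $a$. ∎

### B.3 Proofs of Theorem 3 and Proposition 4

Let $O$ have columns $e_1(0),\dots,e_{p+q}(0)$. By Eqs. (5) and (7), the matrix of $n^{1/2}(\lambda_nI-\bar{\hat R})$ in the basis $(e_i(\lambda_n))$ is
$$X_n=\operatorname{Diag}\big(n^{1/2}\lambda_ng_i(\lambda_n)\big)+O^\top\bar\Theta_nO+o_p(1).\tag{9}$$
By Lemma 1, $\{X_n\succ0\}\subset\mathcal A_n\subset\{X_n\succeq0\}$, up to events of vanishing probability.

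**Theorem 3.** If $d_i=-\infty$, then $(X_n)_{ii}\to-\infty$ in probability and $\mathbb P(\mathcal A_n)\to0$.

Otherwise, the smallest eigenvalue of the block of $X_n$ indexed by $J^c$ tends to $+\infty$ in probability. This settles the case $J=\emptyset$. If $J\ne\emptyset$, the off-diagonal blocks are $O_p(1)$, so the Schur complement on $J$ is $(X_n)_{JJ}+o_p(1)$. Its smallest eigenvalue converges in distribution to $\phi(\Theta)$, where
$$\phi(\theta)=\mu_{\min}\big(\operatorname{Diag}(d_i)_{i\in J}+O_J^\top\bar\theta\,O_J\big),\qquad\theta\in F.$$

It remains to show that $\mathbb P(\phi(\Theta)=0)=0$. The function $\phi$ is concave. If it is positive somewhere, its zero set lies in the boundary of the convex set $\{\phi\ge0\}$, and so has measure zero in $F$. Since $\sum_ig_i=p+q$, the sequence $n^{1/2}\lambda_n$ has a limit $\ell\in[0,\infty]$. There are three cases.

- If $\ell=\infty$, then $g_i(0)=0$ for $i\in J$. Hence $O_J^\top\bar HO_J=I-O_J^\top\bar\Lambda_*O_J\succ0$, and $\phi(tH)>0$ for large $t$.
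- If $0<\ell<\infty$, then $\phi(\theta)=\ell-\|\ell\Lambda-\theta\|_2$, and $\phi(\ell H)=\ell(1-\|\Lambda_*\|_2)>0$.
- If $\ell=0$, then $\phi(\theta)=-\|\theta\|_2$ vanishes only at the origin.

In each case Eq. (2) concludes the proof. ∎

**Proposition 4.** By Eq. (8), $\lambda_n\to0$ in probability, so Eq. (9) applies. Since $c\le0$, we have $g_1\le0$ on a right neighborhood of zero. Writing $e=e_1(0)$, we get $(X_n)_{11}\le e^\top\bar\Theta_ne+o_p(1)$.

Moreover $e^\top\bar He\ge1-\|\Lambda_*\|_2>0$. By Eq. (2), the centered Gaussian variable $e^\top\bar\Theta e$ thus has positive variance. Hence $\limsup_n\mathbb P(X_n\succeq0)\le1/2$. By consistency, $\mathbb P(\operatorname{rank}\hat W=r)=\mathbb P(\mathcal A_n)+o(1)$, and the result follows. ∎

### B.4 Proof of Proposition 5

We use the normal map of Robinson (1992), in the form
$$\Psi_\lambda(Y)=\Sigma\mathcal S_\lambda(Y)+Y-\mathcal S_\lambda(Y).$$
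Given $Y,Y'$, let $D_1=\mathcal S_\lambda(Y)-\mathcal S_\lambda(Y')$ and $D_2=Y-Y'-D_1$. Monotonicity of the subdifferential gives $\langle D_1,D_2\rangle\ge0$. The difference $D=\Psi_\lambda(Y)-\Psi_\lambda(Y')=\Sigma D_1+D_2$ therefore satisfies
$$\langle D,\Sigma^{-1}D\rangle\ge\langle D_1,\Sigma D_1\rangle+\langle D_2,\Sigma^{-1}D_2\rangle.$$
We also have $\|D_1\|_F,\|D_2\|_F\le\|Y-Y'\|_F$. So there is $\kappa>0$, independent of $\lambda$, such that
$$\kappa\|Y-Y'\|_F\le\|\Psi_\lambda(Y)-\Psi_\lambda(Y')\|_F\le\kappa^{-1}\|Y-Y'\|_F.\tag{10}$$

Let $\hat Y=\hat W+\hat\xi-\hat\Sigma(\hat W-\mathbf W)$. Optimality means that $\hat W=\mathcal S_{\lambda_n}(\hat Y)$, so $\operatorname{rank}\hat W=\#\{j:s_j(\hat Y)>\lambda_n\}$. Optimality also gives $\|\hat\xi-\hat\Sigma(\hat W-\mathbf W)\|_2\le\lambda_n$, so $\hat W$ is consistent. Since $\Psi_\lambda(Y_\lambda)=\Sigma\mathbf W$,
$$\Psi_{\lambda_n}(\hat Y)-\Psi_{\lambda_n}(Y_{\lambda_n})=\hat\xi+(\Sigma-\hat\Sigma)(\hat W-\mathbf W)=\hat\xi+o_p(n^{-1/2}).$$
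By Eq. (10), $\hat Y-Y_{\lambda_n}=O_p(n^{-1/2})$. Singular values are 1-Lipschitz, which proves the first claim.

Fix $j\in[r_-,r_+]$. Define $Y_n'$ from $Y_{\lambda_n}$ by changing its $i$-th singular value to $\lambda_n+n^{-1/2}$ for $r_-<i\le j$, and to $\lambda_n-n^{-1/2}$ for $j<i\le r_+$. For large $n$, every matrix at distance less than $n^{-1/2}$ from $Y_n'$ has exactly $j$ singular values above $\lambda_n$.

By Eq. (10), $h_n=n^{1/2}(\Psi_{\lambda_n}(Y_n')-\Sigma\mathbf W)$ is bounded, and
$$n^{1/2}\|\hat Y-Y_n'\|_F\le\kappa^{-1}\|n^{1/2}\hat\xi-h_n\|_F+o_p(1).$$
Since $\Xi$ has full support, $\liminf_n\mathbb P(\|n^{1/2}\hat\xi-h_n\|_F<\kappa/2)>0$. This proves the second claim. ∎

### B.5 Proof of Proposition 6

Write $W=W(\lambda,0,\Sigma)=\mathbf W+\lambda\Delta+\lambda^2\Delta^{(2)}+O(\lambda^3)$. The rank constraint $W_{22}=W_{21}W_{11}^{-1}W_{12}$ gives $\Delta^{(2)}_{22}=ASB$.

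Let $G$ be the derivative of $Z=\operatorname{sgn}W$ at $\lambda=0$. Differentiating $ZZ^\top Z=Z$ shows that $G_{11}$ is skew-symmetric and that $G_{22}=0$. The symmetry of $Z^\top W$ and $WZ^\top$ then gives $G_{11}=\Omega$, $G_{12}=B$ and $G_{21}=A$.

Let $\Lambda'$ be the derivative of $\Lambda(\lambda,\Sigma)$ at zero. Differentiating $\Lambda(\lambda,\Sigma)W^\top=0$ and $W^\top\Lambda(\lambda,\Sigma)=0$ gives
$$\Lambda'_{11}=0,\qquad\Lambda'_{12}=-A^\top\Lambda_{22},\qquad\Lambda'_{21}=-\Lambda_{22}B^\top.$$
By Eq. (3), $\Lambda'=\Sigma\Delta^{(2)}+G$. Since $L$ is the identity on $T^\perp$ and vanishes on $\Sigma T$,
$$\Pi_{T^\perp}\Lambda'=L\big(G-\Pi_T\Lambda'+\Sigma\,\Pi_{T^\perp}\Delta^{(2)}\big)=\Lambda^{(1)}.$$

The columns of $2^{-1/2}\binom PQ$ are an orthonormal basis of the leading eigenspace of $\bar\Lambda$. Since $\mathbf U^\top P=0$ and $\mathbf V^\top Q=0$, the compression of $\bar\Lambda'$ to this space is $(K+K^\top)/2$. Rellich's theorem gives the result. ∎

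### B.6 Proof of Theorem 7

**Upper bound.** For small $\delta>0$, consider $\mathcal E=\{(\lambda,t):0<\lambda<\delta,\ t\ge g(\lambda)\}$. By the uniqueness in Lemma 1, a pair with $0<\lambda<\delta$ belongs to $\mathcal E$ if and only if there exist $U\in\mathbb R^{p\times r}$, $V\in\mathbb R^{q\times r}$, $s\in\mathbb R^r$ and unit vectors $u,v$ such that
$$U^\top U=V^\top V=I,\qquad s>0,\qquad\|W-\mathbf W\|_F^2<\rho^2,$$
$$RV=0,\qquad U^\top R=0,\qquad u^\top Rv\ge\lambda(1-t).$$
Here $W$ stands for $U\operatorname{Diag}(s)V^\top$, and $R$ for $\Sigma(W-\mathbf W)+\lambda UV^\top$.

This formula has $(r+1)(p+q)+r$ quantified variables and degree at most 6. By quantifier elimination, $\mathcal E$ is described by the signs of finitely many nonzero polynomials of degree at most $2^{C_0r(p+q)}$.

Each point $(\lambda,g(\lambda))$ lies on the boundary of $\mathcal E$, so one of these polynomials vanishes there. One of them, say $\pi$, does so along a sequence $\lambda\to0$. By analyticity, $\pi(\lambda,g(\lambda))=0$ identically. If $k<\infty$, two distinct monomials $\lambda^it^j$ and $\lambda^{i'}t^{j'}$ of $\pi$ must then satisfy $i+kj=i'+kj'$, since otherwise the term of lowest order could not cancel. Hence $j\ne j'$ and $k\le|i-i'|\le\deg\pi$.

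**Construction.** The binary expansion of $k+1$ provides integers $1=\nu_1<\dots<\nu_m=k+1$, with $2\le m\le1+2\log_2(k+1)$, such that each $j\ge2$ has
$$\nu_j=\nu_{j'}+\nu_{j''}\quad\text{for some }1\le j',j''<j.$$

It suffices to treat $r=2$ and $p=q=m+3$. For larger sizes, append the diagonal block $\operatorname{Diag}(I_{r-2},0)$ to $\mathbf W$ and extend $\Sigma_\eta$ by the identity on the new entries. The solution of Eq. (3) is then extended by $(1-\lambda)\operatorname{Diag}(I_{r-2},0)$, and $R$ by zero, so $g$ is unchanged.

Index rows and columns by $0,1,\dots,m,\alpha,\beta$, and let $E_{ij}$ be the elementary matrices. Take $\mathbf W=E_{00}+E_{\alpha\alpha}$. For a matrix $D$ with symmetric part $X$, define
$$\begin{aligned}\langle D,\Sigma_\eta D\rangle={}&\|D-X\|_F^2+X_{00}^2+(X_{01}+X_{00})^2+\sum_{j=2}^m(X_{0j}-X_{j'j''})^2+\sum_{i,j=1}^mX_{ij}^2\\&+(X_{\alpha\alpha}+X_{\beta\beta})^2+(X_{\beta\beta}+\eta X_{0m})^2+{\sum}'X_{ij}^2,\end{aligned}$$
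where $\sum'$ runs over the off-diagonal entries with an index in $\{\alpha,\beta\}$. This sum of squares vanishes only at $D=0$, so $\Sigma_\eta\succ0$.

We seek the solution of Eq. (3), with $(\xi,\Gamma)=(0,\Sigma_\eta)$, in the form $W=ww^\top+(1-\lambda)E_{\alpha\alpha}$, with $w$ supported on $\{0,\dots,m\}$. The matrix $G=\Sigma_\eta(W-\mathbf W)$ is then symmetric and block-diagonal, with blocks $\{0,\dots,m\}$, $\{\alpha\}$ and $\{\beta\}$. Moreover,
$$G_{\alpha\alpha}=-\lambda,\qquad G_{\beta\beta}=-\lambda+\eta w_0w_m.$$
Since $R=G+\lambda(ww^\top/\|w\|^2+E_{\alpha\alpha})$, Eq. (3) reduces to $Gw+\lambda w=0$. This says that $w$ is a critical point of $\frac12\langle W-\mathbf W,\Sigma_\eta(W-\mathbf W)\rangle+\lambda\|w\|^2$. Up to a constant, this function is
$$f(w)=\tfrac12(w_0^2-1)^2+\tfrac12\sum_{j=1}^mh_j^2+\tfrac12\Big(\sum_{j=1}^mw_j^2\Big)^2+\tfrac12\eta^2w_0^2w_m^2+\lambda\|w\|^2,$$
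where $h_1=w_0w_1+w_0^2-1$ and $h_j=w_0w_j-w_{j'}w_{j''}$ for $j\ge2$. Its partial derivatives are
$$\partial_0f=2w_0(w_0^2-1)+2w_0h_1+\sum_{j\ge1}h_jw_j+\eta^2w_0w_m^2+2\lambda w_0$$
and, for $j\ge1$,
$$\partial_jf=w_0h_j+\sum_{i>j}h_i\,\partial_jh_i+2w_j\sum_{i\ge1}w_i^2+1_{j=m}\,\eta^2w_0^2w_m+2\lambda w_j.$$

Substitute $w_0=1+\lambda t_0$ and $w_j=\lambda^{\nu_j}t_j$. Each $h_j$ becomes divisible by $\lambda^{\nu_j}$. Since the $\nu_j$ increase strictly, $\lambda^{-1}\partial_0f$ and $\lambda^{-\nu_j}\partial_jf$ are polynomials in $(\lambda,\eta,t)$, and at $\lambda=0$ the equations read
$$8t_0+2t_1+2=0,\qquad2t_0+t_1=0,\qquad(1+1_{j=m}\,\eta^2)\,t_j=t_{j'}t_{j''}\quad(j\ge2).$$
The solution is $t_0=-1/2$, $t_1=\dots=t_{m-1}=1$ and $t_m=1/(1+\eta^2)$. The Jacobian in $t$ is block triangular with invertible diagonal blocks. The solution therefore extends analytically in $(\lambda,\eta)$ to small $\lambda$. The resulting $W$ has rank two and tends to $\mathbf W$, so it is the matrix of Lemma 1.

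Along this solution, $w_0^2-1=-\lambda+O(\lambda^2)$. The quantities $h_j$, $w_0w_m$ and $w_iw_j$, for $i,j\ge1$, are all $O(\lambda^2)$. The first block of $G$ is thus $-\lambda E_{00}+O(\lambda^2)$, and the first block of $R$ is $O(\lambda^2)$. Finally, $R_{\alpha\alpha}=0$ and $R_{\beta\beta}=-\lambda+\eta w_0w_m$. Hence $\Lambda=-E_{\beta\beta}$ for all $\eta$, and
$$g(\lambda)=\frac{\eta w_0w_m}{\lambda}=\frac{\eta}{1+\eta^2}\,\lambda^k\,(1+O(\lambda)).\qquad∎$$

### B.7 Computation for Section 4.5

Here $\Sigma X=CXC$. Let $u=(1,t)^\top$, $v=(-t,1)^\top$, $W=\gamma uu^\top$ and $G=C(\mathbf W-W)C$. For $\gamma>0$, Eq. (3) reads $Gu=\lambda u$. The equation $v^\top Gu=0$ gives $\gamma=(1-t^2)/D(t)$, where
$$D(t)=(u^\top Cu)(v^\top Cu)=(1+2t+(1+\tau)t^2)(1+\tau t-t^2).$$
Then $\lambda=u^\top Gu/\|u\|^2=\tau t+O(t^2)$, so $t$ parametrizes the solution of Lemma 1.

The other eigenvalue of $G$ is $\operatorname{tr}G-\lambda$, so $\|R\|_2=|\lambda-\operatorname{tr}G|$. Expanding,
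$$\operatorname{tr}G=2-\gamma\|Cu\|^2=\frac{\tau t^2\big(4-\tau+(2\tau+4)t+\tau t^2\big)}{D(t)}.$$
This is $O(\lambda^2)$, so $g(\lambda)=\operatorname{tr}G/\lambda$ for small $\lambda>0$. Hence $g(\lambda)=(4/\tau-1)\lambda+O(\lambda^2)$. For $\tau=4$, we get $g(\lambda)=\frac34\lambda^2+O(\lambda^3)$. ∎
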